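# Sharp Prophet Inequalities for Multiple American Options in a Markov-Modulated Market

Claude

*Autonomous unpublished manuscript*

**Abstract**—An investor with exponential utility holds $n$ American options with a bounded nonnegative payoff on a non-traded asset, and hedges with an imperfectly correlated asset under regime switching. We ask how much more the options would be worth if they could be exercised with hindsight. Their indifference price is always at least the fraction $1-(n/(n+1))^n$ of the hindsight price, less a constant that depends only on risk aversion and correlation. This fraction is optimal when the market starts in its most correlated regime. For that initial regime, we find the exact worst-case relation between the two prices as $n\to\infty$, and in a single-regime market we find it for every $n$. For capped at-the-money straddles, both prices grow like $n^{2/3}$ with the same explicit constant.

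## I. INTRODUCTION

A risk-averse holder of many options on a non-traded asset tends to exercise them gradually. Grasselli and Henderson [3] describe this behavior for executive stock options. Leung [1] treats it in a regime-switching market, and characterizes the indifference price $p^{(n)}$ of $n$ options by a chain of variational inequalities and by entropic duality.

The holder would prefer to observe the whole path and then exercise every option at the best past date. Backdating of this kind has been documented among executives [4]. Let $L^{(n)}$ be the indifference price of $n$ options carrying this privilege. How much of $L^{(n)}$ can an honest holder secure, and how much does it help that the options can be exercised separately?

Comparisons of this type are called prophet inequalities. A risk-neutral agent obtains half of the expected maximum of independent nonnegative rewards [5], and several choices improve the ratio [7]. No positive fraction can be guaranteed for dependent rewards. For dependent rewards in $[0,1]$, Hill and Kertz [6] proved the sharp bound $y\le x-x\log x$, where $x$ is the optimal stopping value and $y$ the expected maximum; see [8] for a discounted version. After an exponential transformation, their bound settles our question for one option and one regime. We are not aware of an answer with several options or with hedging under regime switching.

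In this paper, we prove that for every bounded nonnegative continuous payoff,
$$
p^{(n)}\ \ge\ \Big(1-\Big(\frac n{n+1}\Big)^{n}\Big)L^{(n)}-\frac{\log 2}{\gamma(1-\rho_*^2)}.
$$
Here $\gamma$ is the risk aversion and $\rho_*<1$ is the largest absolute correlation among the regimes. The fractions are $1/2,\ 5/9,\ 37/64,\dots$, and they increase to $1-1/e$. The horizon, drifts, volatilities and switching rates do not enter. The fractions cannot be improved in any market started in a regime attaining $\rho_*$. We also extend the Hill–Kertz curve to every $n$ in a single regime, and obtain the limiting curve as $n\to\infty$ with any number of regimes.

Our exercise rule is a geometric ladder of reservation prices. Such ladders come from online search [9], [10], and the constant $1/e$ is familiar from minimax regret pricing [11]. The new ingredient is a Minkowski inequality for hedged certainty equivalents, which turns pathwise estimates into price estimates. With one regime it reduces to the distortion formula of [12], [13]. Frei and Schweizer [14] bound the distortion power under stochastic correlation, but there the power depends on the claim.

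Section II sets up the model and proves the Minkowski inequality. Section III derives the prophet inequality, and Section IV addresses its sharpness. Section V is devoted to large positions and to perfect correlation.

## II. DYNAMIC HEDGING OF CLAIMS ON THE NON-TRADED ASSET

We use the market of [1]. Under the historical measure $P$, let $\xi$ be an irreducible Markov chain on $E=\{1,\dots,m\}$ with rates $a_{ij}$. Let $W,\tilde W$ be Brownian motions, with $\xi,W,\tilde W$ independent, and let $\mathcal F$ be their augmented filtration. The discounted prices of the liquid asset $S$ and the non-traded asset $Y$ satisfy
$$
\frac{dS_t}{S_t}=\mu(\xi_t)dt+\sigma(\xi_t)dW_t,\qquad
\frac{dY_t}{Y_t}=\nu(\xi_t)dt+\eta(\xi_t)\big(\rho(\xi_t)dW_t+\tilde\rho(\xi_t)d\tilde W_t\big).
$$
Here $\sigma_j,\eta_j>0$, $|\rho_j|<1$ and $\tilde\rho_j=(1-\rho_j^2)^{1/2}$. We fix $Y_0=y$, $\xi_0=i$ and a horizon $T$. We set $\lambda=\mu/\sigma$ and omit the argument $\xi_{t-}$ in integrals.

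A strategy $\theta$ is admissible if it is progressively measurable and $\mathbb E\int_0^T\theta_t^2dt<\infty$. Its gain is $X_T^\theta=\int_0^T\theta_t\,dS_t/S_t$. The holder's utility is $-e^{-\gamma x}$, and we write
$$
\rho_*=\max_j|\rho_j|,\qquad \delta_j=\frac1{1-\rho_j^2},\qquad \delta=\max_j\delta_j,\qquad \beta=\frac\gamma\delta .
$$
Throughout, a *payoff* is a bounded, continuous, nonnegative function $g$. We put $g_t=g(t,Y_t,\xi_t)$ and $g^*=\sup_{t\le T}g_t$.

**Definition 1:** The indifference price $\Pi(B)$ of a bounded $\mathcal F_T$-measurable claim $B$ is given by
$$
e^{-\gamma\Pi(B)}=\frac{\inf_\theta\mathbb E\{e^{-\gamma(X^\theta_T+B)}\}}{\inf_\theta\mathbb E\{e^{-\gamma X^\theta_T}\}} .
$$
The prices of $n$ options without and with hindsight are
$$
p^{(n)}=\sup_{\tau_1,\dots,\tau_n}\Pi(g_{\tau_1}+\dots+g_{\tau_n}),\qquad L^{(n)}=\Pi(ng^*),
$$
where the $\tau_k\le T$ are $\mathcal F$-stopping times, which may coincide.

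This is the multiple exercise problem of [1, Section III], written without the recursion. Clearly $0\le p^{(n)}\le L^{(n)}$.

### A. Reduction of the Hedging Problem

Let $W^0=W+\int\lambda\,dt$ and $F_j(t)=\mathbb E\{\exp(-\frac12\int_t^T\lambda^2ds)\mid\xi_t=j\}$. The minimal entropy martingale measure $\hat Q$ has density $\exp(-\int_0^T\lambda\,dW^0)/F_i(0)$. Under $\hat Q$, the pair $(W^0,\tilde W)$ is a Brownian motion independent of $\xi$, and $\xi$ has the bounded rates $\hat a_{jk}(t)=a_{jk}F_k(t)/F_j(t)$; see [1, Theorem 9]. We denote its expectation by $\hat{\mathbb E}$.

Put $h=\gamma\sigma\theta-\lambda$, and call $h$ admissible when $\theta$ is. Then $\int h\,dW^0$ is a $\hat Q$-martingale, by the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities. By Jensen's inequality, the denominator in Definition 1 equals $F_i(0)$. Therefore
$$
e^{-\gamma\Pi(B)}=\inf_h\hat{\mathbb E}\big\{e^{-\gamma B-\int_0^Th\,dW^0}\big\}.\tag{1}
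$$

Define $dZ=\rho\,dW^0+\tilde\rho\,d\tilde W$ and $dZ^\perp=\tilde\rho\,dW^0-\rho\,d\tilde W$. Under $\hat Q$ these are Brownian motions, and $Z,Z^\perp,\xi$ are independent. The asset $Y$ is adapted to the augmented filtration $\mathcal G$ of $(Z,\xi)$. Every square-integrable $\mathcal G$-martingale is a constant plus stochastic integrals against $Z$ and the compensated jumps of $\xi$.

Let $\mathcal A$ and $\mathcal A_{\mathcal G}$ be the sets of bounded $\mathcal F$-predictable and bounded $\mathcal G$-predictable processes. For $h\in\mathcal A$, we factor $e^{-\int_0^Th\,dW^0}=D^h_T\,dQ^h/d\hat Q$, where
$$
D_t^h=\exp\Big(-\int_0^t\rho h\,dZ+\frac12\int_0^t\tilde\rho^2h^2ds\Big),\qquad
\frac{dQ^h}{d\hat Q}=\exp\Big(-\int_0^T\tilde\rho h\,dZ^\perp-\frac12\int_0^T\tilde\rho^2h^2ds\Big).
$$
Both $Z$ and all bounded $\mathcal G$-martingales have zero covariation with $Z^\perp$, so they are $\mathcal F$-martingales under $Q^h$. In particular, $Z$ is an $\mathcal F$-Brownian motion under $Q^h$, and $Q^h=\hat Q$ on $\mathcal G_T$. We write $\mathbb E^h$ for the $Q^h$-expectation.

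**Lemma 2:** For every bounded claim $B$,
$$
e^{-\beta\Pi(B)}\ge\inf_{h\in\mathcal A}\mathbb E^h\{e^{-\beta B}\}.\tag{2}
$$
If $B$ is also $\mathcal G_T$-measurable, then
$$
e^{-\gamma\Pi(B)}=\inf_{h\in\mathcal A_{\mathcal G}}\hat{\mathbb E}\{e^{-\gamma B}D_T^h\}.\tag{3}
$$

*Proof:* Take an admissible $h$ for which the expectation in (1) is finite. Then $e^{-\int h\,dW^0}$ is a nonnegative submartingale on $[0,T]$, hence of class (D). So the expectation is approximated, as $k\to\infty$, by stopping $h$ when $\int h^2dt$ reaches $k$. After stopping we may truncate $h$, because the exponentials then converge in probability and are bounded in $L^2$. Thus
$$
e^{-\gamma\Pi(B)}=\inf_{h\in\mathcal A}\mathbb E^h\{e^{-\gamma B}D_T^h\}.\tag{4}
$$

Suppose $\delta>1$. Since $\rho^2\le(\delta-1)\tilde\rho^2$, the process $(D^h)^{-1/(\delta-1)}$ is a $Q^h$-supermartingale. Hölder's inequality gives
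$$
\mathbb E^h\{\zeta^\delta D^h_T\}\ge(\mathbb E^h\zeta)^\delta\qquad\text{for all }\zeta\ge0.\tag{5}
$$
If $\delta=1$, then $D^h\ge1$ and (5) holds as well. Taking $\zeta=e^{-\beta B}$ proves (2).

For (3), let $\bar h$ be the $\mathcal G$-predictable projection of $h\in\mathcal A$ under $Q^h$. Let $R\ge0$ be a bounded $\mathcal G$-martingale. It is an $\mathcal F$-martingale under $Q^h$, and $\langle R,Z\rangle$ is $\mathcal G$-predictable. Hence
$$
\mathbb E^h\Big\{R_T\!\int_0^T\!\rho h\,dZ\Big\}=\mathbb E^h\!\int_0^T\!\rho h\,d\langle R,Z\rangle=\mathbb E^h\Big\{R_T\!\int_0^T\!\rho\bar h\,dZ\Big\},
$$
$$
\mathbb E^h\Big\{R_T\!\int_0^T\!\tilde\rho^2h^2dt\Big\}=\mathbb E^h\!\int_0^T\!R_{t-}\tilde\rho^2h^2dt\ge\mathbb E^h\Big\{R_T\!\int_0^T\!\tilde\rho^2\bar h^2dt\Big\}.
$$
Since $R$ is arbitrary, $\mathbb E^h\{\log D_T^h\mid\mathcal G_T\}\ge\log D_T^{\bar h}$. Jensen's inequality yields $\mathbb E^h\{e^{-\gamma B}D^h_T\}\ge\hat{\mathbb E}\{e^{-\gamma B}D_T^{\bar h}\}$, so (4) implies (3). ∎

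Bounds of the type (2) appear in [14], and projection onto a smaller filtration is used in [15], both in Brownian settings.

### B. A Minkowski Inequality for Indifference Prices

For a positive $\mathcal G_T$-measurable $\zeta$ that is bounded and bounded away from zero, define
$$
\|\zeta\|=\inf_{h\in\mathcal A_{\mathcal G}}\big(\hat{\mathbb E}\{\zeta^\delta D_T^h\}\big)^{1/\delta}.
$$
By (3), $\|e^{-\beta B}\|=e^{-\beta\Pi(B)}$. The functional is monotone and positively homogeneous, and $\|1\|=1$. An infimum of norms need not be subadditive, but this one is.

**Theorem 3:** We have $\|\zeta_1+\zeta_2\|\le\|\zeta_1\|+\|\zeta_2\|$.

*Proof:* Let $I^j$ count the jumps of $\xi$ into state $j$. Consider a positive process $R$ of the form
$$
\frac{dR_t}{R_{t-}}=b_t\,dt+\psi_t\,dZ_t+\sum_j(J^j_t-1)\,dI_t^j,\tag{6}
$$
with predictable coefficients and $J^j>0$. By Itô's formula, the drift of $D^hR^\delta$, divided by its current value, is
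$$
\Gamma(b,\psi,J,h)=\delta b+\frac{\delta(\delta-1)}2\psi^2-\delta\rho\psi h+\frac{h^2}2+\sum_{j\ne\xi_{t-}}\hat a_{\xi_{t-}j}(t)\big((J^j)^\delta-1\big).\tag{7}
$$
The quadratic part equals $\frac12(h-\delta\rho\psi)^2+\frac\delta2(\delta\tilde\rho^2-1)\psi^2$. Since $\delta\tilde\rho^2\ge1$ and $\delta\ge1$, the function $\Gamma$ is jointly convex in every regime.

Fix $h_1,h_2\in\mathcal A_{\mathcal G}$, and define $R_k>0$ by
$$
D_t^{h_k}R_{k,t}^\delta=\hat{\mathbb E}\{\zeta_k^\delta D_T^{h_k}\mid\mathcal G_t\},\qquad k=1,2.
$$
By martingale representation, $R_k$ has the form (6) with $\Gamma(b_k,\psi_k,J_k,h_k)=0$. Moreover, $R_{k,T}=\zeta_k$.

The sum $R=R_1+R_2$ also has the form (6). Its coefficients are the averages of those of $R_1$ and $R_2$ with weights $\omega_k=R_{k,t-}/R_{t-}$. Choose $h=\omega_1h_1+\omega_2h_2\in\mathcal A_{\mathcal G}$. Convexity gives $\Gamma(b,\psi,J,h)\le0$. So $D^hR^\delta$ is a positive local supermartingale, and hence a supermartingale. Consequently,
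$$
\|\zeta_1+\zeta_2\|\le R_0=\sum_{k=1}^2\big(\hat{\mathbb E}\{\zeta_k^\delta D_T^{h_k}\}\big)^{1/\delta}.
$$
It remains to minimize over $h_1$ and $h_2$. ∎

The combined hedge leans toward the claim that is currently worth less, much like exponential weighting in sequential prediction [16].

We also need a local version of the distortion formula of [12], [13]. Let $T_1$ be the first jump time of $\xi$.

**Lemma 4:** Assume $|\rho_i|=\rho_*$, and let $0<\varepsilon\le T$ and $a>0$. Let $\zeta,\zeta'\in[a,1]$ be $\mathcal G_T$-measurable and equal on $\{T_1>\varepsilon\}$. If $\zeta'$ depends only on $(Z_t)_{t\le\varepsilon}$, then
$$
(\hat{\mathbb E}\zeta)^\delta\le\|\zeta\|^\delta\le(\hat{\mathbb E}\zeta')^\delta+a^{1-\delta}\hat Q(T_1\le\varepsilon).
$$
In particular, $\|\zeta\|=\hat{\mathbb E}\zeta$ when $m=1$.

*Proof:* The first inequality follows from (2). For the second, let $M_t=\hat{\mathbb E}\{\zeta'\mid\mathcal G_t\}\in[a,1]$, and write $dM=M\psi\,dZ$. The variable $\int_0^T\psi^2dt$ has all moments under $\hat Q$, so $h=\delta\rho_i\psi1_{[0,T_1\wedge\varepsilon]}$ is admissible. Conditioning on $\mathcal G_T$ in (1) gives $\|\zeta\|^\delta\le\hat{\mathbb E}\{\zeta^\delta D_T^h\}$.

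Since $\delta\rho_i^2=\delta-1$ and $\delta\tilde\rho_i^2=1$, we have $D_T^h=(M_0/M_{T_1\wedge\varepsilon})^{\delta-1}$. Thus $\zeta^\delta D_T^h$ equals $M_0^{\delta-1}\zeta'$ on $\{T_1>\varepsilon\}$, and it is at most $a^{1-\delta}$ elsewhere. ∎

## III. THE PROPHET INEQUALITY FOR MULTIPLE EXERCISES

For $\ell\ge0$, let $\tau(\ell)=\inf\{t:g_t>\ell\}\wedge T$. This is a $\mathcal G$-stopping time, and right-continuity gives $g_{\tau(\ell)}\ge\ell\,1_{\{g^*>\ell\}}$. Put
$$
r_n=\Big(\frac n{n+1}\Big)^n,\qquad H(r)=-r\log r-(1-r)\log(1-r)\le\log2 .
$$

**Theorem 5:** For every payoff, every initial state and every $n\ge1$,
$$
p^{(n)}\ge(1-r_n)L^{(n)}-\frac{H(r_n)}{\gamma(1-\rho_*^2)}.\tag{8}
$$

*Proof:* Write $r=r_n\le1/2$ and $z=e^{-\beta L^{(n)}}$. For $x\ge0$, define
$$
\ell_k=\frac{rx}n\Big(1+\frac1n\Big)^{k-1},\qquad k=1,\dots,n+1.
$$
Then $n\ell_{n+1}=x$ and $\ell_1+\dots+\ell_j=n\ell_{j+1}-rx$ for $0\le j\le n$.

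Exercise the $k$th option at $\tau(\ell_k)$, and let $B$ be the total proceeds. If exactly $j$ of the levels $\ell_1,\dots,\ell_n$ lie strictly below $g^*$, then $n\ell_{j+1}\ge\min(ng^*,x)$. Hence $B\ge\min(ng^*,x)-rx$, and so
$$
e^{-\beta B}\le e^{\beta rx}\big(e^{-\beta ng^*}+e^{-\beta x}\big).
$$
Theorem 3 gives $e^{-\beta p^{(n)}}\le e^{\beta rx}(z+e^{-\beta x})$. With the choice $x=L^{(n)}+\beta^{-1}\log\frac{1-r}r\ge0$, the right-hand side equals $e^{H(r)}z^{1-r}$. ∎

The exercise levels in this proof are constant in time and identical across regimes. They are computed from the single European price $L^{(n)}$, without solving a free boundary problem.

## IV. THE WORST-CASE VALUE OF HINDSIGHT

### A. The Frontier for a Single Regime

Fix $n$. For $c>0$, define $0=v_0<v_1<\dots<v_n<1$ recursively by
$$
\int_{v_{k-1}}^{v_k}\frac{ns^n}{1-s}\,ds=c+v_{k-1}^n.\tag{9}
$$
Each of $v_1,\dots,v_n$ is continuous in $c$, tends to $0$ as $c\to0$, and tends to $1$ as $c\to\infty$. Set
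$$
\Psi_n(z)=\inf_{c>0}\frac{c+z}{c+v_n(c)^n},\qquad 0<z\le1 .
$$

**Theorem 6:** If $m=1$, then every payoff satisfies $e^{-\beta p^{(n)}}\le\Psi_n\big(e^{-\beta L^{(n)}}\big)$.

*Proof:* Fix $c$. For $w=(w_1,\dots,w_n)$ with $w_k\in(v_{k-1},v_k)$, put
$$
\varphi_w(u)=\prod_{k:\,u<w_k}w_k,\qquad 0\le u\le1 .
$$
Exercising at the times $\tau(-\beta^{-1}\log w_k)$ and applying Lemma 4, we obtain
$$
e^{-\beta p^{(n)}}\le\hat{\mathbb E}\,\varphi_w(e^{-\beta g^*}).\tag{10}
$$

We average over independent $w_k$ with densities $ns^{n-1}/((1-s)(c+v_k^n))$ on $(v_{k-1},v_k)$. These densities integrate to one by (9). The $k$th factor of $\varphi_w(u)$ has mean $(c+u_k^n)/(c+v_k^n)$, where $u_k$ is the point of $[v_{k-1},v_k]$ nearest to $u$. The product telescopes:
$$
\mathbb E_w\,\varphi_w(u)=\frac{c+(u\wedge v_n)^n}{c+v_n^n}.\tag{11}
$$
By Lemma 4, $\hat{\mathbb E}e^{-\beta ng^*}=e^{-\beta L^{(n)}}$. The result follows from (10) and (11). ∎

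### B. Extremal Payoffs

The next theorem shows that $\Psi_n$ cannot be lowered. It allows any number of regimes.

**Theorem 7:** Assume $|\rho_i|=\rho_*$, and let $n\ge1$ and $z\in(0,1)$. There is a sequence of smooth payoffs, independent of the regime and nondecreasing in the asset price, along which
$$
e^{-\beta L^{(n)}}\to z\qquad\text{and}\qquad\liminf e^{-\beta p^{(n)}}\ge\Psi_n(z).
$$

*Proof:* We first construct the law of the best payoff, and then realize it in the market.

*Step 1.* Fix $c$. For $d>0$, let $s_0=0$ and $s_k-s_{k-1}=d\,v_1\cdots v_{k-1}$, and define
$$
\Phi(v)=\min_{1\le k\le n}\frac{s_k-vs_{k-1}}{1-v},\qquad0\le v<1 .
$$
The $(k+1)$th numerator minus the $k$th equals $(s_k-s_{k-1})(v_k-v)$. So the $k$th term attains the minimum on $[v_{k-1},v_k]$. The function $\Phi$ is continuous and increases strictly from $d$ to $\infty$. Choose $d$ so that $\Phi(v_n)=1$. Let $U$ have distribution function $\Phi$ on $[0,v_n]$, and put $z(c)=\mathbb EU^n$.

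For every $w$ as in the previous proof,
$$
1-\mathbb E\varphi_w(U)=\sum_k\Phi(w_k)(1-w_k)\prod_{j>k}w_j=\sum_k(s_k-w_ks_{k-1})\prod_{j>k}w_j=s_n .
$$
Averaging over $w$ and using (11), we find
$$
1-s_n=\frac{c+z(c)}{c+v_n^n}\ge\Psi_n(z(c)).\tag{12}
$$

The function $z(c)$ is continuous, and $z(c)\le v_n^n\to0$ as $c\to0$. On $[0,v_1]$ we have $\Phi(v)=d/(1-v)$, with $d\le1-v_1$. It follows that $z(c)\to1$ as $c\to\infty$. We may therefore fix $c$ with $z(c)=z$.

*Step 2.* Let $f(x)=\Phi^{-1}(1/x)$ for $0<x<1/d$, and $f(x)=0$ for $x\ge1/d$. Then $f$ is continuous and nonincreasing, and $x\Phi(f(x))\ge1$. By the definition of $\Phi$, the last inequality says that
$$
f(x)(1-s_{k-1}x)\ge1-s_kx,\qquad x>0,\quad 1\le k\le n.\tag{13}
$$

For $0<\varepsilon\le T$, let $N_t=\exp(Z_t/\varepsilon-t/(2\varepsilon^2))$. This is an $\mathcal F$-martingale under each $Q^h$. Arrange any $n$ exercise times as $\tau_n\le\dots\le\tau_1$. Induction on $k$, using (13) and optional sampling, gives
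$$
\mathbb E^h\Big\{\prod_{j\le k}f(N_{\tau_j})\,\Big|\,\mathcal F_{\tau_k}\Big\}\ge1-s_kN_{\tau_k}.
$$
In particular,
$$
\mathbb E^h\prod_{j\le n}f(N_{\tau_j})\ge1-s_n.\tag{14}
$$

*Step 3.* For small $a>0$, take a smooth nonincreasing $f_a$ with $\max(f,a)\le f_a\le\min(1,f+2a)$. Take also a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. There is a constant $b$ such that $N_t=(Y_t/y)^{1/(\varepsilon\eta_i)}e^{-bt}$ before $T_1$. Define
$$
g(t,y')=-\frac1\beta\,\chi(t/\varepsilon)\log f_a\big((y'/y)^{1/(\varepsilon\eta_i)}e^{-bt}\big).
$$
On $\{T_1>\varepsilon\}$, we have for all $t\le T$
$$
e^{-\beta g_t}=u_t:=f_a(N_t)^{\chi(t/\varepsilon)}\ge f(N_t).
$$
By (2), (12) and (14),
$$
e^{-\beta p^{(n)}}\ge\Psi_n(z)-\hat Q(T_1\le\varepsilon).
$$

Now let $\varepsilon\to0$. By Brownian scaling, the maxima of $N$ over $[0,\varepsilon/2]$ and over $[0,\varepsilon]$ both converge in law to the overall maximum $N^*$ of a standard exponential martingale. This maximum exceeds $x\ge1$ with probability $1/x$, so $f(N^*)$ has the law of $U$.

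Lemma 4, with $\zeta=e^{-\beta ng^*}$ and $\zeta'=\min_tu_t^n$, shows that $e^{-\beta L^{(n)}}\to\mathbb Ef_a(N^*)^n$. This limit tends to $\mathbb EU^n=z$ as $a\to0$. A diagonal sequence completes the proof. ∎

Theorems 6 and 7 identify $\Psi_n$ as the exact frontier in a single regime. For $n=1$, Step 1 gives $1-s_1=v_1$ and $z=v_1+(1-v_1)\log(1-v_1)$. This is the curve of [6] for the reward $1-e^{-\beta g}$.

**Corollary 8:** Assume $|\rho_i|=\rho_*$. If $\alpha>1-r_n$, then $p^{(n)}-\alpha L^{(n)}$ is unbounded below over smooth payoffs. Thus the fraction in (8) is optimal for every $n$.

*Proof:* By (9), $v_k^{n+1}\le2c+3v_{k-1}^n$. For $c\le1$, the numbers $x_k=c+v_k^n$ therefore satisfy $x_k\le4x_{k-1}^{n/(n+1)}$, so $x_n\le4^nc^{r_n}$. Since $c+z\ge c^{r_n}z^{1-r_n}$, we get $(c+z)/x_n\ge4^{-n}z^{1-r_n}$. For $c\ge1$, this ratio is at least $1/2$. Hence
$$
\Psi_n(z)\ge4^{-n}z^{1-r_n}.
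$$
Apply Theorem 7 and let $z\to0$. ∎

For fixed $n$ and $m\ge2$, these results locate the worst-case price up to an additive constant that does not depend on $L^{(n)}$. We do not determine the exact frontier in that case.

## V. VOLUME ASYMPTOTICS

### A. The Limiting Frontier with Regime Switching

For $c>0$, define $x(c)>0$ and $\Psi_\infty$ by
$$
\int_{x(c)}^\infty\frac{ds}{s(1+ce^s)}=1,\qquad\Psi_\infty(z)=\inf_{c>0}\frac{c+z}{c+e^{-x(c)}} .
$$

**Theorem 9:** Let $m$ be arbitrary, and allow the payoff to depend on $n$. If $e^{-\beta L^{(n)}}\to z\in(0,1)$, then
$$
\limsup_{n\to\infty}e^{-\beta p^{(n)}}\le\Psi_\infty(z).
$$
If $|\rho_i|=\rho_*$, then for each $z\in(0,1)$ some such sequence of smooth payoffs satisfies $e^{-\beta p^{(n)}}\to\Psi_\infty(z)$. Moreover,
$$
\Psi_\infty(z)\sim e^{H(1/e)}z^{1-1/e}\qquad\text{as }z\to0.\tag{15}
$$

*Proof:* Fix $c$. Let $q$ be the probability measure on $[x(c),\infty)$ with density $1/(s(1+ce^s))$, and put
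$$
A(t)=\int_{s<t}s\,q(ds)=\log\frac{c+e^{-x(c)}}{c+e^{-(t\vee x(c))}} .
$$
Let $t_k$ be the $(k-1)/n$-quantile of $q$, with $t_1=x(c)$. Exercise the $k$th option at $\tau(t_k/(\beta n))$. The proceeds $B$ satisfy $\beta B\ge A_n(\beta ng^*)$, where $A_n(t)=n^{-1}\sum_kt_k1_{\{t_k<t\}}$.

The functions $A_n$ are nondecreasing and converge pointwise to the bounded continuous function $A$. Hence $A_n\ge A-\epsilon_n$ on $[0,\infty)$ for some $\epsilon_n\to0$. It follows that
$$
e^{-\beta B}\le e^{\epsilon_n}\frac{c+e^{-\beta ng^*}}{c+e^{-x(c)}} .
$$
Theorem 3 now gives the first assertion.

For the second, by Theorem 7 it suffices to prove $\Psi_n\ge\Psi_\infty$. Put $\bar x=-n\log v_n$. Jensen's inequality applied to (11) at $u=e^{-t/n}$ yields
$$
\mathbb E_w\sum_k(-\log w_k)1_{\{-n\log w_k<t\}}\ge\int_{\bar x}^{t\vee\bar x}\frac{ds}{1+ce^s}.
$$
Integrate against $dt/t^2$ over $(0,\infty)$. The left side becomes $1$, and the right side becomes $\int_{\bar x}^\infty ds/(s(1+ce^s))$. So $\bar x\ge x(c)$, that is, $v_n^n\le e^{-x(c)}$, as required.

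Finally, let $\ell=\log(1/c)\to\infty$. The function $(1+e^{s-\ell})^{-1}-1_{\{s<\ell\}}$ is odd about $\ell$ and decays exponentially. Therefore, uniformly for $x\in[\ell/4,\ell/2]$,
$$
\int_x^\infty\frac{ds}{s(1+e^{s-\ell})}=\log\frac\ell x+O(\ell^{-2}).
$$
This gives $x(c)=\ell/e+O(1/\ell)$, and hence $c+e^{-x(c)}\sim c^{1/e}$. For $c\ge c_0>0$, the ratio defining $\Psi_\infty$ is at least $c_0/(1+c_0)$, so only small $c$ matter as $z\to0$. Since $\inf_c(c+z)c^{-1/e}=e^{H(1/e)}z^{1-1/e}$, we obtain (15). ∎

By (15), the additive term in (8) is also optimal in the limit of many options. The worst case then depends on the market only through its most correlated regime.

### B. At-the-Money Straddles

A particular contract can be far from the worst case. Known large-volume limits in a fixed market identify the price per option with a sub-hedging price [2], [17]. That price is zero for an at-the-money straddle. We find the leading term of the total price, and show that hindsight does not change it.

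**Theorem 10:** Let $Y_0=K$ and $g_t=\min(|Y_t-K|,C)$, where $C>0$. For every initial regime, as $n\to\infty$,
$$
p^{(n)}\sim L^{(n)}\sim3(\Lambda T)^{1/3}\Big(\frac n2\Big)^{2/3},\qquad
\Lambda=\frac{\pi^2K^2}{8\gamma}\min_{j\in E}\frac{\eta_j^2}{1-\rho_j^2}.
$$

*Proof:* It suffices to bound $L^{(n)}$ from above and $p^{(n)}$ from below.

*Upper bound.* Let $j$ attain the minimum, and fix $h\in\mathcal A_{\mathcal G}$. For small $\varepsilon$, consider the events
$$
\Omega_0=\{\xi=j\text{ on }[\varepsilon^2,T]\},
$$
$$
\Omega_1=\{|Y-K|\le\varepsilon/2\text{ on }[0,\varepsilon^2]\},\qquad
\Omega_2=\{|Y-K|\le\varepsilon\text{ on }[\varepsilon^2,T]\}.
$$
Irreducibility gives $\hat Q(\Omega_0)\ge c\,\varepsilon^{2m}$ for some $c>0$. Condition on a path of $\xi$ in $\Omega_0$. Then $Z$ is still a Brownian motion, and the probability of $\Omega_1$ is bounded away from zero.

After time $\varepsilon^2$, the process $\log Y$ has constant drift and volatility $\eta_j$. The classical small-ball estimate for Brownian motion shows that, uniformly on $\Omega_1$, the conditional probability of $\Omega_2$ is
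$$
\exp\Big(-(1+o(1))\frac{\pi^2K^2\eta_j^2T}{8\varepsilon^2}\Big).
$$
The Hölder argument for (5) applies conditionally on $[\varepsilon^2,T]$ with exponent $\delta_j$, and then on $[0,\varepsilon^2]$ with exponent $\delta$. Uniformly in $h$, it gives
$$
\hat{\mathbb E}\{1_{\{g^*\le\varepsilon\}}D_T^h\}\ge\exp\big(-(1+o(1))\gamma\Lambda T/\varepsilon^2\big).
$$
By (3), $L^{(n)}\le n\varepsilon+(1+o(1))\Lambda T/\varepsilon^2$. Take $\varepsilon=(2\Lambda T/n)^{1/3}$.

*Lower bound.* Fix $0<\Lambda'<\Lambda$, $s\in(0,1)$, and an integer $k\ge2/s$. Since $p^{(n)}$ is nondecreasing in $n$, we may assume that $k$ divides $n$. The function $V(t,q)=3(\Lambda't)^{1/3}(q/2)^{2/3}$ satisfies $V_t=\Lambda'/V_q^2$.

The holder proceeds in rounds. Suppose that time $t$ and a fraction $q$ of the options remain at the start of a round, and set $\varepsilon=n^{-1/3}V_q(t,q)$. The round ends when $|Y-K|\ge\varepsilon$ or when time $T/k$ has elapsed, whichever comes first. In the former case, $n/k$ options are exercised. Once $t\le sT$ or $q\le s$, no new round starts and the remaining options are held to maturity.

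There are at most $2k$ rounds, and $(t,q)$ stays in $[sT/2,T]\times[s/2,1]$. For large $n$, every barrier $\varepsilon$ is below $C$, so each exercise pays at least $n^{2/3}V_q/k$. A round of duration $\Delta$ has $\Lambda'\Delta/\varepsilon^2=n^{2/3}V_t\Delta$. The final value of $V$ is at most $s^{1/3}V(T,1)$. Summing Taylor's formula over the rounds, we find that the proceeds satisfy
$$
B\ge n^{2/3}\Big((1-s^{1/3})V(T,1)-\frac{C_s}k\Big)-\sum_{\text{rounds}}\frac{\Lambda'\Delta}{\varepsilon^2},\tag{16}
$$
where $C_s$ does not depend on $k$ or $n$.

It remains to hedge the last sum. Choose $\alpha\in(0,\pi/2)$ with $\alpha^2K^2\min_j\delta_j\eta_j^2>2\gamma\Lambda'$. During a round of positive duration, the process $R=\cos(\alpha(Y-K)/\varepsilon)$ lies in $[\cos\alpha,1]$. It satisfies $dR/R=b\,dt+\psi\,dZ$, where $\psi$ is bounded for fixed $n$ and
$$
b=-\frac{\alpha^2K^2\eta^2}{2\varepsilon^2}+O(1/\varepsilon).
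$$
Use $h=\delta_{\xi}\rho\psi$ during the rounds, and $h=0$ afterwards. The quadratic terms in (7), with $\delta_\xi$ in place of $\delta$, then cancel. A regime switch multiplies $R^{\delta_\xi}$ by a bounded factor. So the relative drift of $D^hR^{\delta_\xi}$ is $\delta_\xi b+O(1)$, which is at most $-\gamma\Lambda'/\varepsilon^2$ for large $n$.

By optional sampling, each round satisfies
$$
\hat{\mathbb E}\Big\{e^{\gamma\Lambda'\Delta/\varepsilon^2}\,\frac{D^h_{\rm end}}{D^h_{\rm start}}\,\Big|\,\mathcal G_{\rm start}\Big\}\le(\cos\alpha)^{-\delta}.
$$
This is trivial for rounds of zero duration. Iterating over the rounds, and using (3) and (16), we obtain
$$
p^{(n)}\ge n^{2/3}\Big((1-s^{1/3})V(T,1)-\frac{C_s}k\Big)+\frac{2k}\beta\log\cos\alpha .
$$
Divide by $n^{2/3}$, and let $n\to\infty$, $k\to\infty$, $s\to0$ and $\Lambda'\to\Lambda$, in this order. ∎

A large holder thus values the straddles, to leading order, as if the market stayed in the regime with the smallest $\eta_j^2/(1-\rho_j^2)$. This is so however rarely the chain visits that regime.

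### C. Failure under Perfect Correlation

The additive term in (8) diverges as $\rho_*\to1$, and no inequality of this form survives in the limit. Take $m=1$ and $\rho=1$. Claims on $Y$ can then be replicated, and both prices are risk-neutral values. With $N$ as in the proof of Theorem 7, let $g_t=\min(N_t,C)$ for some $C>1$. This is a supermartingale starting at $1$, so $p^{(n)}=n$. On the other hand, $L^{(n)}\to n(1+\log C)$ as $\varepsilon\to0$, and $C$ is arbitrary. The guarantee of Theorem 5 therefore relies on the presence of unhedgeable risk.
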